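# Two Source Languages Suffice: Near-Optimal Few-Shot Preference Adaptation in a Matrix-Normal Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Large preference datasets exist for only a few languages, while guarantees for learning how tasks vary usually require many tasks. This paper studies meta-learning from two source languages. Preference margins are linear in a $d\times d$ weight matrix, and the matrices of different languages are independent draws from a matrix-normal law. Its mean and covariance factors are unknown, and the factors may be arbitrarily ill-conditioned. The two source matrices are taken as known.

With $D$ their difference, the proposed adapter trains only an update $DSD$, where $S$ is supported on a hyperbolic cross. Fix any target distribution of comparisons. With any prescribed constant probability, $O(r\log r)$ parameters come within a constant factor of the best $r$-parameter linear adapter designed with full knowledge of both distributions. The order $r\log r$ is optimal for linear adapters built from two languages before the target is seen.

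If margins have bounded second moments and the second moment of the target features is known, then $n$ target labels give a reward or DPO policy whose squared error in preference probabilities is $O(\log^2 n)\cdot(\text{Bayes risk}+1/n)$. The Bayes risk here is that of a learner who knows the law of languages exactly. No constant depends on $d$.

## 1 Introduction

Lin et al. (2026) treat each language as a task and apply MAML to RLHF and DPO. They adapt models with billions of parameters from 100 target comparisons, after meta-training on only four languages. In one ablation, two languages do nearly as well as four.

This raises a question that their convergence analysis leaves open: how much can two languages reveal about adapting to a third? In their linear model, meta-training supplies only a starting point. Representation-learning theory also supplies directions in which to adapt, but those directions are spanned by the source tasks (Tripuraneni et al., 2021; Collins et al., 2022). On that account, two languages reveal one direction of variation.

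This paper shows that they can reveal nearly everything useful, if cross-lingual variation of a weight matrix has Kronecker covariance $A\otimes B$. Such structure is already used in meta-learning to parametrize curvature (Grant et al., 2018; Park and Oliva, 2019).

The obvious approach is to estimate $A$ and $B$. But two languages provide a single difference matrix $D$, and the maximum likelihood estimate is not even unique with fewer than three square samples (Drton et al., 2021). The method here estimates neither factor. It uses the nested spans of the first columns and first rows of $D$, and combines column $a$ with row $b$ whenever $ab\le m$.

For square matrices in the model of Section 3, the contributions are:

- **A near-optimal adapter from two languages.** With $O(r\log r)$ parameters and no target data, its approximation error is within a factor arbitrarily close to $3/2$ of the best $r$-parameter linear adapter (Theorem 4.1).
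- **Near-Bayes few-shot alignment.** Given bounded margins in mean square and the target features' second moment, two languages do as well as infinitely many, up to a factor $O(\log^2 n)$ and an additive $O(\log^2 n/n)$ (Theorem 4.5).
- **A matching lower bound.** Any linear adapter built from two languages that attains a finite approximation factor for all targets needs $\Omega(r\log r)$ parameters, for $r\le d$ (Theorem 4.6).
- **A separation from learning an initialization.** On one instance the method has risk $O(\log^2 n/n)$ for $n\le d^2/2$, while gradient fine-tuning of the linear model from any meta-learned initialization has constant risk (Proposition 4.7).

## 2 Preliminaries

**Preference model.** A comparison is a pair $\xi=(\Delta,J)\in\mathbb R^{d_1\times d_2}\times\mathbb R$. In a language with weight matrix $W$, the first response wins with probability $\sigma(z_W(\xi))$, where $\sigma$ is the sigmoid and

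$$z_W(\xi)=\langle W,\Delta\rangle-J .$$

For reward modeling, $\Delta=\psi(x,y)-\psi(x,y')$ and $J=0$. For DPO with a log-linear policy, $\Delta$ is multiplied by $\beta$, and $J$ is $\beta$ times the reference log-ratio. These are the two classes of Lin et al., with the parameter arranged as a matrix. In both, the training loss is the negative log-likelihood.

Target comparisons are drawn independently from a distribution $\mu$ with $\mathbb E\|\Delta\|_F^2<\infty$. Its second-moment operator $H$ is defined by $\|Y\|_H^2=\mathbb E_\mu\langle Y,\Delta\rangle^2$. No coverage or product structure is assumed of $H$.

**Linear adapters.** A linear adapter with $p$ parameters is an affine space $\mathcal A$ of matrices of dimension at most $p$. For a random target $W_{\rm new}$ with covariance operator $\Sigma$, put

$$\mathrm{Err}_H(\mathcal A)=\mathbb E_{W_{\rm new}}\min_{U\in\mathcal A}\|W_{\rm new}-U\|_H^2 .$$

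Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\Sigma^{1/2}H\Sigma^{1/2}$. By the Eckart–Young theorem, the least error attainable with $r$ parameters is

$$\mathrm{OPT}_r(H)=\sum_{i>r}\lambda_i .$$

The minimizer depends on both the law of languages and $H$.

## 3 Multilingual alignment from two source languages

**Assumption 3.1 (Matrix-normal languages).** For $\tau\in\{1,2,{\rm new}\}$,

$$W_\tau=W_0+LZ_\tau R,$$

where the $Z_\tau$ are independent standard Gaussian matrices. The mean $W_0$ and the invertible matrices $L,R$ are arbitrary and unknown. The distribution $\mu$ may depend on $(W_0,L,R)$ but not on the $Z_\tau$.

The law depends only on $W_0$, $A=LL^\top$ and $B=R^\top R$. So take $L$ lower triangular and $R$ upper triangular, with positive diagonals.

The source languages are high-resource, and the learner is given $W_1,W_2$. Remark 4.3 treats estimated sources.

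### 3.1 Meta-training

> **Algorithm 1: Hyperbolic adapter**
>
> **Input:** $W_1,W_2$ and a budget $m$.
> 1. Set $\bar W=(W_1+W_2)/2$ and $D=W_1-W_2$.
> 2. Let $\mathcal M_m=\{S\in\mathbb R^{d_2\times d_1}: S_{ab}=0\text{ whenever }ab>m\}$.
>
> **Output:** $\mathcal A_m=\{\bar W+DSD:S\in\mathcal M_m\}$.

The adapter has at most $\sum_{a\le m}m/a\le m(1+\log m)$ parameters.

### 3.2 Adaptation

Adaptation uses $H$ only through inner products between adapter directions. These involve no preference labels.

> **Algorithm 2: Reward or policy adaptation**
>
> **Input:** $\bar W,D,H$ and $n$ labeled target comparisons, with RLHF or DPO losses $\ell_1,\dots,\ell_n$.
> 1. For $m=1,2,4,\dots$, take an $H$-orthonormal basis $T_1,\dots,T_p$ of $D\mathcal M_mD$ modulo $\ker H$. Let $P_m$ be the law of $\bar W+\sum_i\theta_iT_i$ with $\theta\sim N(0,I_p)$.
> 2. Set $P=\sum_m P_m/(2m)$.
>
> **Output:** one draw $\widehat W$ from the law proportional to $\exp\big(-\tfrac12\sum_j\ell_j(W)\big)\,dP(W)$.

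The $P_m$ coincide once $m\ge d_1d_2$, so the output law is a finite mixture of log-concave distributions.

## 4 Theoretical analysis

### 4.1 Approximation by the hyperbolic adapter

**Theorem 4.1.** There is an absolute constant $C$ with the following property. Suppose Assumption 3.1 holds, and either $d_1=d_2$ or $m\le\min(d_1,d_2)$. Fix $H\succeq0$, an integer $r\ge1$ and $\varepsilon,\delta\in(0,1]$. If

$$m\ge C\,r\,\varepsilon^{-2}\log^2(2/\delta),$$

then with probability at least $1-\delta$ over $D$,

$$\mathbb E\big[\mathrm{Err}_H(\mathcal A_m)\mid D\big]\le\tfrac32(1+\varepsilon)\,\mathrm{OPT}_r(H).$$

*Proof.* See Appendix A.

The factor $3/2$ comes only from using $\bar W$ in place of $W_0$.

The shape of the mask matters. A target may depend on $r$ entries of one row, or on $r$ entries of one column. A rectangular mask that handles both needs $r^2$ parameters. The cross contains every corner rectangle of area at most $m$, and the theorem shows that this also suffices for targets with no rectangular structure.

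**Remark 4.2 (Related languages).** Suppose the three matrices are jointly Gaussian with a common mean and covariance $\Omega\otimes\Sigma$, for any positive definite $3\times3$ matrix $\Omega$. Gaussian regression gives $W_{\rm new}-\bar W=\gamma D+sLZ'R$, with $Z'$ standard Gaussian and independent of $D$. After adding $D$ as one more adapter direction, the same proof bounds the conditional mean squared error by $s^2(1+\varepsilon)\sum_{i>r}\lambda_i$. Relatedness changes how much remains to be learned, but not the law of the adapter's directions.

**Remark 4.3 (Estimated sources).** Suppose estimates of $W_1,W_2$, computed from source data, have Frobenius error at most $\eta$. Add independent $N(0,s^2)$ noise to their entries. By two applications of Pinsker's inequality, the resulting pair is within total variation distance $\eta/s+s^2\sqrt{d_1d_2}/\lambda_{\min}(\Sigma)$ of an exact pair. It can therefore be coupled to equal an exact pair except with that probability. Dimension and conditioning enter through the accuracy required of the sources.

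### 4.2 Few-shot adaptation

The risk of a predicted win probability $\hat p(\xi)$ is

$$\mathbb E\big(\hat p(\xi)-\sigma(z_{W_{\rm new}}(\xi))\big)^2,$$

averaged over the languages, the data and a fresh comparison. Write $\mathrm{Risk}(\widehat W)$ when $\hat p=\sigma(z_{\widehat W})$. Let $\mathrm{Bayes}_n$ be the least risk of any predictor that sees $n$ labeled target comparisons and knows $W_0,A,B,\mu$. No number of source languages permits a smaller risk.

The next assumption is a mean-square version of the margin bound in Lin et al.

**Assumption 4.4 (Bounded margins).** For $\mu$-almost every $\xi$, $\mathbb E_{W_{\rm new}}z_{W_{\rm new}}(\xi)^2\le Z_{\max}^2$.

**Theorem 4.5.** Let $d_1=d_2$ and $n\ge2$, and suppose Assumptions 3.1 and 4.4 hold. Put $\rho_n=\sum_i\min(\lambda_i,1/n)$. Then

$$\mathrm{Bayes}_n\ge\frac{e^{-2Z_{\max}}}{32}\,\rho_n,$$

and Algorithm 2 satisfies

$$\mathrm{Risk}(\widehat W)\le C_1\log^2 n\,\Big(\rho_n+\frac1n\Big)\le C_2\log^2 n\,\Big(\mathrm{Bayes}_n+\frac1n\Big),$$

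where $C_1,C_2$ depend only on $Z_{\max}$.

*Proof.* See Appendix B.

If $\sum_i\lambda_i\ge1/n$, then $\rho_n\ge1/n$ and the guarantee is purely multiplicative.

### 4.3 Lower bounds

**Theorem 4.6.** Let $d_1=d_2=d\ge r$. Consider a measurable rule that maps $(W_1,W_2)$ to a linear adapter $\mathcal A$ with $p$ parameters. Suppose there is a finite $K\ge 1$, which may depend on $d$ and $r$, such that

$$\Pr\big[\mathrm{Err}_H(\mathcal A)\le K\,\mathrm{OPT}_r(H)\big]\ge\tfrac12$$

for every instance of Assumption 3.1 and every $H\succeq0$. Then $p\ge\frac12r\log r-r$.

*Proof.* See Appendix C.1.

By Theorem 4.1 and Markov's inequality, Algorithm 1 meets this hypothesis with $K=12$ and $p=O(r\log r)$. If the law of languages were known, $O(r)$ Gaussian directions would suffice (Halko et al., 2011, Theorem 10.5). For adapters fixed before the target is seen, having only two languages therefore costs a factor of order exactly $\log r$ in size.

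Gradient descent on the loss of Section 2 stays in $W_{\rm init}+\mathrm{span}(\Delta_1,\dots,\Delta_n)$. This includes the adaptation steps analyzed by Lin et al. The following is a preference-learning analogue of a lower bound of Saunshi et al. (2020).

**Proposition 4.7.** Let $d_1=d_2=d\ge2$, $W_0=0$ and $A=B=\mathrm{diag}(1,d^{-3},\dots,d^{-3})$. Let $J=0$ and $\Delta=xy^\top$ for independent uniform sign vectors $x,y$. For $2\le n\le d^2/2$:

1. Algorithm 2 has risk $O(\log^2 n/n)$.
2. Every $\widehat W\in W_{\rm init}+\mathrm{span}(\Delta_1,\dots,\Delta_n)$, with $W_{\rm init}$ independent of the target and its data, has risk at least a positive absolute constant.

*Proof.* See Appendix C.2.

## 5 Related work

**Meta-learning theory.** Shared-subspace guarantees need source tasks that span the subspace (Tripuraneni et al., 2021; Collins et al., 2022; Yüksel et al., 2024). Cai et al. (2026) give sharp rates for recovering such a subspace. Konobeev et al. (2021) study a Gaussian hierarchy for regression, and Khodak et al. (2019) learn a full preconditioner as the number of tasks grows. Block et al. (2024) recover a common matrix from a few low-rank perturbations of it, but a new task still has order $d$ unknowns.

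**Kronecker covariance estimation.** For square matrices, the condition-free spectral bounds of Franks et al. (2021) use order $\log^2 d$ samples. The guarantees of He and Cheng (2026) apply from a sufficiently large constant number of samples. Zhou (2014) uses one sample but assumes sparsity and bounded conditioning. The present results use one difference matrix and neither assumption.

**Adapters and sketching.** Algorithm 1 resembles task arithmetic (Ilharco et al., 2023), LoRA-XS (Bałazy et al., 2024) and CURLoRA (Fawi, 2024). The last two train a small core between fixed factors of a pretrained matrix.

Theorem 4.1 is a structured counterpart of the randomized range finder (Halko et al., 2011). Khatri–Rao range finders (Camaño et al., 2025) need independent isotropic vectors, whereas here only dependent nested spans are available. Hyperbolic crosses appear as unions of lower sets in Chkifa et al. (2018). The case $\mathrm{OPT}_r=0$ is closely related to Borel-fixedness of generic initial ideals (Galligo, 1974), which gives no quantitative error bound.

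**Proof techniques.** The proofs borrow unbiased sampling from Maurey's method (Pisier, 1981) and fresh correction rounds from the golfing scheme (Gross, 2011). They also use tempered-posterior bounds (Zhang, 2006), the van Trees argument and Hunt–Stein averaging.

## 6 Conclusion

In the matrix-normal model, the difference between two source languages determines nested adapters that are nearly optimal for each target distribution. For square matrices their size is optimal up to a constant, and under the assumptions of Theorem 4.5 they give few-shot risk within logarithmic factors of Bayes.

These results concern a new meta-learner and do not show that MAML finds the same adapter. They assume linear margins and Gaussian Kronecker variation, which have not been tested here on language models. The proof constants are large and unoptimized, although neither algorithm uses them. Whether the factor $\log^2 n$ can be reduced remains open.

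# Appendix

## A Approximation by the Hyperbolic Adapter

Unmarked norms are Frobenius or Hilbert–Schmidt norms. For a linear map $F$ on matrices and a subspace $\mathcal S$, define

$$\mathrm{tail}_r(F)=\min_{\operatorname{rank}F'\le r}\|F-F'\|^2,\qquad e_F(\mathcal S)=\mathbb E\min_{U\in\mathcal S}\|F(Z'-U)\|^2,$$

with $Z'$ standard Gaussian. If a linear map $\Pi$ has range in $\mathcal S$, then $e_F(\mathcal S)\le\|F(I-\Pi)\|^2$.

For independent standard Gaussian vectors $g_1,g_2,\ldots\in\mathbb R^{d_1}$ and $h_1,h_2,\ldots\in\mathbb R^{d_2}$, write

$$\mathcal C_m=\mathrm{span}\{g_ah_b^\top:ab\le m\}.$$

### A.1 Proof of Theorem 4.1

We may assume $r\le d_1d_2$. Write $D=\sqrt2\,LZR$ and $W_{\rm new}-\bar W=\sqrt{3/2}\,LZ'R$. The matrices $Z,Z'$ are independent standard Gaussians. Put $F(Y)=H^{1/2}(LYR)$, so that $\mathrm{tail}_r(F)=\mathrm{OPT}_r(H)$.

By triangularity, $(RSL)_{a'b'}$ involves only entries $S_{ab}$ with $a\ge a'$ and $b\ge b'$. The injective map $S\mapsto RSL$ therefore maps $\mathcal M_m$ onto itself. Thus $D\mathcal M_mD=L(Z\mathcal M_mZ)R$, and

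$$\mathbb E[\mathrm{Err}_H(\mathcal A_m)\mid D]=\tfrac32\,e_F(Z\mathcal M_mZ).\tag{1}$$

The space $Z\mathcal M_mZ$ is spanned by the products of column $a$ and row $b$ of $Z$ with $ab\le m$.

Let $q=\lceil\log_2(2/\delta)\rceil$ and $m_*=2^{35}r/\varepsilon^2$. Choose $C$ so that $m\ge2^{36}q^2m_*$. Take the vectors supplied by Lemma A.4, and split both sequences by index modulo $q$. This gives $q$ independent pairs of Gaussian sequences. By Lemma A.3, with probability at least $1-2^{-q}$, one pair has $e_F(\mathcal C_{m_*})\le(1+\varepsilon)\mathrm{tail}_r(F)$.

The $a$-th vector of each subsequence has original index at most $qa$, and $8\cdot26^3<2^{18}$. On the event of Lemma A.4, for $a\le m_*$, it therefore lies in the span of the first $2^{18}qa$ columns or rows of $Z$. In the rectangular case the lemma applies because $2^{18}qa\le m\le\min(d_1,d_2)$.

Hence all $q$ spaces $\mathcal C_{m_*}$ lie in $Z\mathcal M_mZ$. The total failure probability is at most $2^{1-q}\le\delta$, and (1) completes the proof. ∎

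### A.2 Technical Lemmas

The first lemma builds an unbiased sketch inside the cross. It sends each coordinate to the rectangle in which its variance is smallest.

**Lemma A.1.** Let $N\succeq0$ be an operator on matrices, $P$ an orthogonal projector of rank $r$, and $m\ge r$ a power of two. There is a random linear map $\Phi$ with range in $\mathcal C_{4m}$ such that

$$\mathbb E\|N^{1/2}(\Phi-I)P\|^2\le13\sqrt{r/m}\,\operatorname{tr}N .$$

*Proof.* Normalize $\operatorname{tr}N=1$ and write $\|Y\|_N^2=\sum_i\langle N_i,Y\rangle^2$. The matrices $M_1=\sum_iN_iN_i^\top$ and $M_2=\sum_iN_i^\top N_i$ both have trace one.

*Step 1: one rectangle.* For $k=1,2,4,\dots,m$ and $l=m/k$, define

$$\Gamma=\frac1k\sum_{a=k}^{2k-1}g_ag_a^\top,\qquad\Theta=\frac1l\sum_{b=l}^{2l-1}h_bh_b^\top,\qquad\Phi_k(Y)=\Gamma Y\Theta .$$

The maps $\Phi_k$ are independent, have mean $I$, and have range in $\mathcal C_{4m}$.

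A standard Gaussian vector satisfies $\operatorname{Var}(g^\top Mg)\le2\|M\|^2$ for every square matrix $M$. Conditioning on $\Gamma$ gives

$$\operatorname{Var}\langle N_i,\Gamma Y\Theta\rangle\le\frac2k\|YN_i^\top\|^2+\frac2l\,\mathbb E\|N_i^\top\Gamma Y\|^2 .$$

Applied entrywise, the same inequality gives

$$\mathbb E\|N_i^\top\Gamma Y\|^2\le\|N_i^\top Y\|^2+\frac2k\|N_i\|^2\|Y\|^2.$$

Summing over $i$,

$$\mathbb E\|\Phi_kY-Y\|_N^2\le\frac{2k}m\operatorname{tr}(Y^\top M_1Y)+\frac2k\operatorname{tr}(YM_2Y^\top)+\frac4m\|Y\|^2.\tag{2}$$

*Step 2: choosing the rectangle.* Let $(u_x,\alpha_x)$ and $(v_y,\beta_y)$ be orthonormal eigensystems of $M_1$ and $M_2$. The right side of (2) is diagonal in the basis $u_xv_y^\top$, with entries

$$\frac{2k\alpha_x}m+\frac{2\beta_y}k+\frac4m .$$

Let $c_{xy}$ be the minimum of this expression over $k$. There are three cases.

- If $\beta_y\le\alpha_x/m$, then $k=1$ gives at most $8/m$.
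- If $\alpha_x\le\beta_y/m$, then $k=m$ gives at most $8/m$.
- Otherwise $\sqrt{m\beta_y/\alpha_x}$ lies in $[1,m]$, and some admissible $k$ is within a factor $\sqrt2$ of it.

In all cases,

$$c_{xy}\le5\sqrt{\alpha_x\beta_y/m}+8/m .$$

Assign each basis element to a minimizing $k$. Let $Q_k$ project onto the elements assigned to $k$, and put $\Phi=\sum_k\Phi_kQ_k$. By independence,

$$\mathbb E\|\Phi Y-Y\|_N^2\le\sum_{x,y}c_{xy}\langle Y,u_xv_y^\top\rangle^2 .$$

*Step 3: summation.* Sum over an orthonormal basis of the range of $P$. The result is at most $\sum c_{xy}t_{xy}$, where $t_{xy}=\|P(u_xv_y^\top)\|^2\in[0,1]$ and $\sum t_{xy}=r$. Since $\sum\alpha_x\beta_y=1$, Cauchy–Schwarz gives $\sum t_{xy}\sqrt{\alpha_x\beta_y}\le\sqrt r$. The total is at most $5\sqrt{r/m}+8r/m\le13\sqrt{r/m}$. ∎

The top singular values of $F$ may be arbitrarily larger than its tail, so a small relative error on them is not enough. The next lemma removes most of them exactly.

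**Lemma A.2.** Fix $F$, an integer $1\le r\le d_1d_2$ and a power of two $m\ge r$. There are a random linear map $\Pi$ with range in $\mathcal C_{4m}$ and a random variable $X\ge0$ such that $\mathbb EX\le104\sqrt{r/m}$ and

$$\mathrm{tail}_{\lfloor Xr\rfloor}\big(F(I-\Pi)\big)\le(1+X)\,\mathrm{tail}_r(F).$$

*Proof.* Let $P$ project onto $r$ leading right singular vectors of $F$. Put $F_2=F(I-P)$, so that $\|F_2\|^2=\mathrm{tail}_r(F)$ and $F_2P=0$. Apply Lemma A.1 to

$$N=P/r+F_2^*F_2/\|F_2\|^2,$$

omitting the second term if $F_2=0$. Set $X=4\|N^{1/2}(\Phi-I)P\|^2$. Its mean is as claimed, because $\operatorname{tr}N\le2$.

With $E=P(\Phi-I)P$, we have

$$\|E\|^2\le Xr/4,\qquad\|F_2\Phi P\|^2\le X\|F_2\|^2/4 .$$

Split the singular value decomposition as $E=E_++E_-$, where $E_+$ holds the singular values above $1/2$. Then $\operatorname{rank}E_+\le Xr$. On the range of $P$, the inverse $V=(I+E_-)^{-1}$ exists and has operator norm at most $2$.

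Define $\Pi=\Phi VP$. Then

$$P(I-\Pi)=P-(I+E)VP=-E_+VP,$$

so $FP(I-\Pi)$ has rank at most $Xr$. The remaining part of $F(I-\Pi)$ is $F_2-F_2\Phi VP$. Its first term vanishes on the range of $P$, and its second vanishes on the orthogonal complement. Its squared norm is therefore at most

$$\|F_2\|^2+4\|F_2\Phi P\|^2\le(1+X)\|F_2\|^2.\qquad∎$$

**Lemma A.3.** Fix $F$, $1\le r\le d_1d_2$ and $\varepsilon\in(0,1]$, and let $m_*=2^{35}r/\varepsilon^2$. With probability at least $1/2$,

$$e_F(\mathcal C_{m_*})\le(1+\varepsilon)\,\mathrm{tail}_r(F).$$

*Proof.* Let $m_0$ be the least power of two that is at least $2^{30}r/\varepsilon^2$. Put

$$r_t=\lfloor r/64^t\rfloor,\qquad m_t=m_0/4^t,\qquad\varepsilon_t=2^{-t-6}\varepsilon,$$

and let $T$ be the first index with $r_T=0$. For $t<T$, $m_t$ is a power of two and is at least $r_t$.

Start from $F_0=F$. In round $t<T$, apply Lemma A.2 to $(F_t,r_t,m_t)$, using the vectors with indices $2^t(2a-1)$, $a\ge1$, from both sequences. Set $F_{t+1}=F_t(I-\Pi_t)$.

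Different rounds use disjoint indices, so the lemma applies conditionally on earlier rounds. The index products used in round $t$ are at most $4^{t+1}\cdot4m_t=16m_0\le m_*$. Every $\Pi_t$ therefore has range in $\mathcal C_{m_*}$.

By Markov's inequality,

$$\Pr[X_t>\varepsilon_t]\le\frac{104\cdot2^{-15}\,4^{-t}\varepsilon}{2^{-t-6}\varepsilon}\le2^{-t-2}.$$

With probability at least $1/2$, no round fails. In that case $\lfloor X_tr_t\rfloor\le r_{t+1}$ for all $t<T$, and so

$$\|F_T\|^2=\mathrm{tail}_0(F_T)\le\mathrm{tail}_r(F)\prod_t(1+\varepsilon_t)\le(1+\varepsilon)\,\mathrm{tail}_r(F).$$

Finally, expanding the product shows that $(I-\Pi_0)\cdots(I-\Pi_{T-1})=I-\Pi$ for a map $\Pi$ with range in $\mathcal C_{m_*}$. ∎

The rows and columns of one Gaussian matrix are dependent. The last lemma finds exactly independent vectors inside their nested spans.

**Lemma A.4.** Let $Z$ be a standard Gaussian $d_1\times d_2$ matrix and $q\ge1$ an integer. Put $\kappa(a)=26^3\max(a,8q)$. On an enlarged probability space there are mutually independent standard Gaussian vectors $g_a\in\mathbb R^{d_1}$ and $h_a\in\mathbb R^{d_2}$, $a\ge1$, for which the following holds with probability at least $1-2^{-q}$.

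Whenever $\kappa(a)\le\min(d_1,d_2)$, the vector $g_a$ lies in the span of the first $\kappa(a)$ columns of $Z$, and $h_a^\top$ lies in the span of the first $\kappa(a)$ rows. If $d_1=d_2$, this holds for all $a$, with $\kappa(a)$ capped at the dimension.

*Proof.* Put $n_j=8q\cdot26^j$. Step $j\ge1$ produces $n_{j-1}$ vectors, from columns if $j$ is odd and from rows if $j$ is even. Let $\mathcal F_j$ be generated by the first $n_j$ rows, the first $n_j$ columns, and the auxiliary randomness of steps $1,\dots,j$.

Consider an odd step with $n_j\le\min(d_1,d_2)$, and write $n=n_{j-1}$. Split the block of columns $n+1,\dots,26n$ into its first $n$ rows $T$ and its remaining rows $T'$. Then $T$ is $\mathcal F_{j-1}$-measurable, and $T'$ is independent of $\mathcal F_{j-1}$.

Draw a fresh standard Gaussian $n\times n$ matrix $\Xi$ and put $Y=T^+\Xi$. Let $O$ consist of $n$ orthonormal columns in $\ker T$, chosen as a function of $T$. Call the step successful if $\|Y\|_{\rm op}\le1$, and set

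$$Q=\begin{cases}Y+O(I-Y^\top Y)^{1/2}&\text{on success},\\ O&\text{otherwise.}\end{cases}$$

Since $O^\top Y=0$, we have $Q^\top Q=I$ in both cases. Output the columns of

$$G_j=\begin{pmatrix}\Xi\\ T'Q\end{pmatrix}.$$

Given $\mathcal F_{j-1}$ and $\Xi$, the matrix $T'Q$ is standard Gaussian. Hence $G_j$ is standard Gaussian and independent of $\mathcal F_{j-1}$. It is also $\mathcal F_j$-measurable. On success $TQ=\Xi$, so $G_j$ equals the column block times $Q$. Its columns then lie in the span of the first $n_j$ columns of $Z$.

Even steps apply the same construction to $Z^\top$. Once $n_j>\min(d_1,d_2)$, output fresh Gaussian vectors. In the square case these lie in the span of all columns or rows, because $Z$ is almost surely invertible.

All outputs are mutually independent. List the odd-step outputs as $(g_a)$ and the even-step outputs as $(h_a)$. If vector $a$ comes from step $j\ge3$, then $a>n_{j-3}$, so $n_j\le26^3a$. If $j\le2$, then $n_j\le26^2\cdot8q$. In both cases $n_j\le\kappa(a)$.

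It remains to bound failure. For a standard Gaussian $k\times l$ matrix with $k\ge l$, each of the events

$$s_{\max}>\sqrt k+\sqrt l+t,\qquad s_{\min}<\sqrt k-\sqrt l-t$$

has probability at most $e^{-t^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). Taking $t=\sqrt n$ gives $\|\Xi\|_{\rm op}\le3\sqrt n\le s_{\min}(T)$, except with probability $2e^{-n/2}$. The sum over all steps is at most $3e^{-4q}\le2^{-q}$. ∎

## B Few-Shot Adaptation

### B.1 Proof of Theorem 4.5

*Upper bound.* Let $r=\max(1,\#\{i:\lambda_i\ge1/n\})$. Assumption 4.4 gives $\sum_i\lambda_i\le Z_{\max}^2$. Hence

$$\mathrm{OPT}_r(H)\le\rho_n,\qquad r\le1+n\rho_n\le1+nZ_{\max}^2 .$$

Let $m(D)$ be the least power of two with $\mathbb E[\mathrm{Err}_H(\mathcal A_m)\mid D]\le3\,\mathrm{OPT}_r(H)$. Theorem 4.1 gives $\Pr[m(D)>C'rq^2]\le2^{-q}$ for all $q\ge1$, with $C'$ absolute. Summing this tail,

$$\mathbb E\big[m(D)\,(1+\log m(D))\big]=O(r\log(2r)).$$

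Apply Lemma B.1 with $m=m(D)$ and take expectations. Since $\mathbb E\|W_{\rm new}-\bar W\|_H^2\le\frac32Z_{\max}^2$,

$$\mathrm{Risk}(\widehat W)\le\frac38\rho_n+\frac{3Z_{\max}^2}{2n}+O\Big(\frac{r\log(2r)\log n}{n}\Big).$$

The bounds on $r$ give the claimed estimate in terms of $\rho_n$.

*Lower bound.* Write $X=\mathrm{vec}\,Z_{\rm new}$ and $a=\mathrm{vec}(L^\top\Delta R^\top)$, so that a margin $z$ has gradient $a$ in $X$. The matrix $\widetilde H=\mathbb E\,aa^\top$ has eigenvalues $\lambda_i$. The posterior of $X$ has density $e^{-V}$ with

$$I\preceq\nabla^2V\preceq\Lambda:=I+\tfrac14\sum_{j\le n}a_ja_j^\top .$$

Fix a test comparison and let $f=\sigma(z)$. Under the posterior, integration by parts gives $\operatorname{Cov}(f,\nabla V)=\mathbb E\nabla f$ and $\operatorname{Cov}(\nabla V)=\mathbb E\nabla^2V\preceq\Lambda$. Cauchy–Schwarz in the direction $\Lambda^{-1}\mathbb E\nabla f$ yields

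$$\operatorname{Var}(f\mid\text{data})\ge\mathbb E[\sigma'(z)\mid\text{data}]^2\;a^\top\Lambda^{-1}a .$$

Since $4\sigma'(z)\ge e^{-|z|}$, the prior mean of $\sigma'(z)$ is at least $e^{-Z_{\max}}/4$. The matrix $\Lambda$ does not depend on the labels. Apply Jensen's inequality first over the labels, and then over the training features using convexity of the matrix inverse:

$$\mathrm{Bayes}_n=\mathbb E\operatorname{Var}(f\mid\text{data})\ge\frac{e^{-2Z_{\max}}}{16}\sum_i\frac{\lambda_i}{1+n\lambda_i/4}\ge\frac{e^{-2Z_{\max}}}{32}\rho_n.\qquad∎$$

### B.2 Technical Lemma

This is the tempered-posterior argument of Zhang (2006), specialized to Algorithm 2.

**Lemma B.1.** Condition on the three languages and write $W=W_{\rm new}$. For every power of two $m$, the risk of Algorithm 2 is at most

$$\frac18\min_{U\in\mathcal A_m}\|W-U\|_H^2+\frac{\|W-\bar W\|_H^2+m(1+\log m)\log(1+n/8)+2\log(2m)}n .$$

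*Proof.* Let $\ell(U)=\sum_j(\ell_j(U)-\ell_j(W))$. Let $h(U)$ be one minus the Hellinger affinity between the laws of one labeled comparison under $W$ and under $U$. Then

$$\mathbb Ee^{-\ell(U)/2}=(1-h(U))^n\le e^{-nh(U)},$$

and the risk of $U$ is at most $2h(U)$.

Let $\widehat Q$ be the output law. The Donsker–Varadhan inequality, applied to $nh-\ell/2$, and Jensen's inequality give

$$n\,\mathbb E\,\mathbb E_{\widehat Q}h\le\mathbb E\Big[\tfrac12\mathbb E_{\widehat Q}\ell+\mathrm{KL}(\widehat Q\|P)\Big].$$

The law $\widehat Q$ minimizes the bracket, so on the right it may be replaced by any fixed $Q$. Moreover $\mathbb E\ell(U)\le n\|U-W\|_H^2/8$, because $\sigma'\le1/4$.

Let $\theta^*\in\mathbb R^p$ be the coordinates of an $H$-projection of $W$ onto $\mathcal A_m$, so that $\|\theta^*\|^2\le\|W-\bar W\|_H^2$. Take $Q=N(\theta^*,vI)$ in these coordinates, with $v=(1+n/8)^{-1}$. Since $P\ge P_m/(2m)$, the right side is at most

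$$\frac n{16}\Big(\min_{U\in\mathcal A_m}\|W-U\|_H^2+pv\Big)+\frac{\|\theta^*\|^2}2+\frac p2(v-1-\log v)+\log(2m).$$

The terms containing $p$ sum to $\frac p2\log(1+n/8)$. Multiply by $2/n$ and use $p\le m(1+\log m)$. ∎

## C Lower Bounds

### C.1 Proof of Theorem 4.6

We may assume $p\le d^2$ and enlarge the adapters to have dimension exactly $p$. Let $\mathcal I=\{(a,b):ab\le r,\ a\ne b\}$. Since $|\mathcal I|\ge r\log r-2r$, it suffices to prove $p\ge|\mathcal I|/2$.

Instances $g=(W_0,L,R)$ form a solvable Lie group $G$, acting by $gY=W_0+LYR$. For $\mathbf Z=(Z_1,Z_2)$, let $\mathcal S(g,\mathbf Z)$ be the direction space of $g^{-1}\mathcal A(gZ_1,gZ_2)$.

*Step 1: test targets.* Let $P_{ab}$ project onto the top-left $a\times b$ entries. Put $H_{ab}=P_{ab}+I/(2Kd^2)$, and write $e_{ab}$ for $e_F$ with $F=H_{ab}^{1/2}$. Since $H_{ab}\succ0$, this function is continuous on the Grassmannian of $p$-dimensional subspaces.

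If $e_{ab}(\mathcal S)\le1/2$, then $P_{ab}\mathcal S$ is the whole $ab$-dimensional block, because a missing direction would contribute error at least one. Define the upper semicontinuous function

$$f(\mathcal S)=\#\{(a,b)\in\mathcal I:e_{ab}(\mathcal S)\le1/2\}.$$

For an instance $g$ and $(a,b)\in\mathcal I$, define $H$ by $\|LYR\|_H=\|Y\|_{H_{ab}}$. Then $\mathrm{OPT}_r(H)\le1/(2K)$. Also $\mathrm{Err}_H(\mathcal A)\ge e_{ab}(\mathcal S(g,\mathbf Z))$, since an affine offset only adds squared bias. The hypothesis therefore gives

$$\mathbb E_{\mathbf Z}f(\mathcal S(g,\mathbf Z))\ge|\mathcal I|/2\qquad\text{for every }g.\tag{3}$$

*Step 2: a symmetry of the data.* Almost surely $Z_1-Z_2=L_*R_*$, with $L_*$ unit lower triangular and $R_*$ invertible upper triangular. The matrices $E_{ab}=L_*e_ae_b^\top R_*$ form a basis. Let $\Lambda$ be diagonal with the first $d$ primes as entries, and put

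$$\Psi(Y)=L_*\Lambda L_*^{-1}\,Y\,R_*^{-1}\Lambda^{-1}R_*,\qquad hY=Z_2+\Psi(Y-Z_2).$$

Then $h\in G$ and $\Psi E_{ab}=(\Lambda_{aa}/\Lambda_{bb})E_{ab}$. Since $Z_1-Z_2=\sum_aE_{aa}$, the map $h$ fixes both $Z_1$ and $Z_2$. Hence

$$\mathcal S(gh^i,\mathbf Z)=\Psi^{-i}\mathcal S(g,\mathbf Z).\tag{4}$$

For $a\ne b$, the eigenvalue of $E_{ab}$ is simple. A $\Psi$-invariant subspace that omits $E_{ab}$ therefore lies in the span of the other basis elements. By triangularity, $P_{ab}E_{a'b'}=0$ unless $a'\le a$ and $b'\le b$. The image of such a subspace under $P_{ab}$ thus has dimension at most $ab-1$.

An invariant subspace must therefore contain $E_{ab}$ for every pair that $f$ counts. So $f\le p$ on invariant subspaces.

*Step 3: averaging along orbits.* Put

$$u_k(\mathbf Z)=\sup_{\mathcal S}\frac1k\sum_{i<k}f(\Psi^{-i}\mathcal S).$$

We claim that $\limsup_ku_k\le p$.

The $p$-th exterior power of $\Psi^{-1}$ is diagonalizable with positive eigenvalues. Every orbit in the Grassmannian therefore converges to an invariant subspace, and so $\limsup_if(\Psi^{-i}\mathcal S)\le p$. By the reverse Fatou lemma, every $\Psi$-invariant probability measure $\nu$ has $\int f\,d\nu\le p$.

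Now take orbit segments attaining $u_k$, along a subsequence that realizes the limit superior. By compactness, their empirical measures have a weak limit point, which is invariant. Upper semicontinuity of $f$ proves the claim. As $f$ is bounded, it follows that $\limsup_k\mathbb Eu_k\le p$.

*Step 4: averaging over instances.* Solvable locally compact groups are amenable and so have Reiter's property (Bekka et al., 2008, Appendix G). That is, for every compact $\mathcal K\subset G$ and $\zeta>0$, there is a random $g\in G$ such that the laws of $g$ and $gh'$ are within total variation distance $\zeta$ for all $h'\in\mathcal K$.

Fix $k$ and $\zeta$. Choose $\mathcal K$ to contain $h^0,\dots,h^{k-1}$ with probability at least $1-\zeta$, and draw such a $g$ independently of $\mathbf Z$. By (3) and (4),

$$\frac{|\mathcal I|}2\le\mathbb E\,\frac1k\sum_{i<k}f(\mathcal S(gh^i,\mathbf Z))+2\zeta|\mathcal I|\le\mathbb Eu_k+2\zeta|\mathcal I| .$$

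Let $\zeta\to0$ and then $k\to\infty$. ∎

### C.2 Proof of Proposition 4.7

Here $H=I$, and every margin has second moment $(\operatorname{tr}A)^2\le2$. Also $\lambda_1=1$ and $\sum_{i>1}\lambda_i\le3/d^2$. Thus $\rho_n\le3/n$, and Theorem 4.5 gives the first claim.

For the second, write $W=W_{\rm new}$ and $E=e_1e_1^\top$. Let $Q$ project onto the orthogonal complement of $\Delta_1,\dots,\Delta_n$. Its rank is at least $d^2/2$, so permutation symmetry gives $\mathbb E\|QE\|^2\ge1/2$. Hence $\|QE\|\ge1/2$ with probability at least $1/3$.

We have $Q(W-\widehat W)=W_{11}QE+Y$, where $(Q,Y)$ is independent of $W_{11}\sim N(0,1)$. Therefore $\|W-\widehat W\|\ge\|QE\|\,|W_{11}-w|$ for a number $w$ determined by $(Q,Y)$. Since $\Pr[|W_{11}-w|\ge1/2]\ge3/5$ for every $w$,

$$\Pr\big[\|W-\widehat W\|\ge1/4\big]\ge1/5 .$$

For any matrix $M$, $\mathbb E(x^\top My)^2=\|M\|^2$ and $\mathbb E(x^\top My)^4\le9\|M\|^4$. By the Paley–Zygmund inequality, $|x^\top My|\ge\|M\|/2$ with probability at least $1/16$.

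On a fresh comparison, the two margins therefore differ by at least $1/8$ with probability at least $1/80$. The true margin exceeds $20$ in absolute value with probability at most $1/200$. With probability at least $1/80-1/200$, the two win probabilities thus differ by at least $\sigma'(21)/8$. ∎
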